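# Gain-Independent Reaching Time Bounds for Multivariable Unit Vector Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper relates the reaching time of the Unit Vector Control (UVC) system $\dot\sigma=BK\sigma/\|\sigma\|+f$ in $\mathbb R^n$, with $B$ and $K$ constant, to its disturbance margin. Suppose that every trajectory reaches the origin under every measurable disturbance bounded by $\bar\delta$. We prove that, under disturbances bounded by $\kappa\bar\delta$ with $\kappa<1$, the reaching time is at most $c_n(\kappa)\|\sigma_0\|/\bar\delta$, where $c_n(\kappa)$ depends on neither $B$ nor $K$. The best constant has order $n^2$ for $\kappa=0$ and is at least exponential in $n$ for each $\kappa>0$. In general our upper bound is not explicit. When $\bar\delta$ is certified by the quadratic Linear Matrix Inequality (LMI) test, one can take $\kappa^{-1}\big[\big((1+14\kappa)/(1-\kappa)\big)^n-1\big]$, and the exponent cannot be lowered below $n-1$. The same bounds hold for the peak-to-peak gain of any stable, strictly proper system of order $n$ in feedback with one full block of real, norm-bounded, time-varying gain.

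## I. Introduction

The starting point of this work is the paper [1] by Geromel, Hsu and Nunes, in which the gain of the UVC law [2] is designed by minimizing an LMI estimate of the reaching time. They observe that for a scalar system with $BK=-k$ the exact reaching time is $|\sigma_0|/(k-\delta)$. Since $k$ is also the disturbance margin, robustness determines speed in dimension one. In higher dimensions their estimate depends on a Lyapunov matrix, and they ask for a theoretical account of its accuracy.

We ask how much of the scalar formula survives in dimension $n$. The difficulty is that the matrices with a given margin do not form a compact set. Their time scales may be arbitrarily separated and their transients arbitrarily large, and the estimate of [1] is unbounded on this set already for $n=3$. We prove that the true reaching time is nevertheless bounded on it, for disturbances of any fixed fraction of the margin (Theorem 3). We also find how the bound grows with $n$ in two cases: exponentially for a fixed fraction of the LMI margin (Theorem 1), and quadratically for the undisturbed system measured against its exact margin (Theorem 2).

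The closest earlier result is the inequality of Boyd and Doyle [3], with its continuous-time form in [4], which bounds the peak gain of a time-invariant system by about $2n$ times its $H_\infty$ norm. Theorem 1 extends it to nonlinear and time-varying feedback, and Theorem 3 removes the small-gain hypothesis. Classical peak bounds for such feedback use exponential weights [5], so their constants depend on the time scales of the plant. The estimate of [1] is related to the star norm [6], which can be very conservative [7]. Recent non-quadratic certificates for sliding modes [8] are computed for given gains or boxes of gains. We know of no earlier bound for the disturbed system that depends only on its order and margin.

Section II states the problem. Sections III, IV and V contain the three theorems. Section VI discusses two examples, and Section VII lists what remains open.

### A. Notation

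The Euclidean norm and its induced norm are written $\|\cdot\|$, and $\|\cdot\|_F$ is the Frobenius norm. For a signal $y$, $\|y\|_r$ is the $L^r$ norm of $t\mapsto\|y(t)\|$, and $\langle\cdot,\cdot\rangle$ is the $L^2$ inner product. A transfer matrix and its convolution operator share one symbol. A *gain of size $\delta$* is a measurable real matrix function with $\|\Delta(t)\|\le\delta$. The letter $i$ is the imaginary unit.

## II. Problem Statement

Consider the closed-loop system
$$\dot\sigma=A\frac{\sigma}{\|\sigma\|}+f(t),\qquad A=BK\in\mathbb R^{n\times n},\tag{1}$$
under the following assumptions:

i) The matrix $A$ is constant and Hurwitz.

ii) The disturbance is measurable and satisfies $\|f(t)\|\le\delta$.

Let $T_r$ be the first time at which $\sigma=0$, and let $T(\delta)$ be its supremum over these disturbances and over $\|\sigma_0\|\le1$. Lipschitz disturbances, as used in [1], give the same supremum, because away from the origin solutions depend continuously on $f\in L^1$.

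The change of time $d\tau=dt/\|\sigma\|$ turns (1) into $dx/d\tau=Ax+w$ with $w=\|x\|f$. A nonzero solution can neither vanish nor blow up at a finite $\tau$, so $T_r=\int_0^\infty\|x\|\,d\tau$. Conversely, every nonzero solution with $\|w\|\le\delta\|x\|$ arises in this way. Thus the Hurwitz property is necessary for reaching the origin, and $T_r\le T(\delta)\|\sigma_0\|$. When $T(\delta)$ is finite, this bound also prevents trajectories from leaving the origin.

It is convenient to treat a larger class. A *loop of order $n$* is a real system
$$\dot x=Ax+Ew,\qquad y=Cx,\qquad \|w(t)\|\le\delta\|y(t)\|,\tag{2}$$
with $A\in\mathbb R^{n\times n}$ Hurwitz and $g(t)=Ce^{tA}E\not\equiv0$. The constraint means that $w=\Delta y$ for a gain of size $\delta$. Let $G$ be the transfer matrix, let $\gamma$ be its $H_\infty$ norm, and put
$$T(\delta)=\sup\{\|y\|_1:\ (2)\text{ holds},\ x(0)=Ev,\ \|v\|\le1\}.$$
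UVC is the case $E=C=I_n$.

**The two margins:** The *exact margin* $\delta_*$ is the supremum of the $\delta$ for which all solutions of (2) tend to zero. The *LMI margin* is $\delta_Q=1/\gamma$. These are the real time-varying and the complex stability radii [9], and $\delta_Q\le\delta_*$ by the small-gain theorem. By the bounded real lemma, the inequalities of [1, Theorem 2] are feasible exactly when $\delta<\delta_Q$. Multiplying $C$ by a positive constant changes neither $\delta_*T(\kappa\delta_*)$ nor $\delta_QT(\kappa\delta_Q)$. Our goal is to bound these two numbers.

Fix a gain of size $\delta$. Superposition gives, on every interval $[0,t]$,
$$y=G(\Delta y+u)\ \Rightarrow\ \|y\|_1\le T(\delta)\|u\|_1,\qquad y=G\Delta y+e\ \Rightarrow\ \|y\|_1\le(1+\delta T(\delta))\|e\|_1.\tag{3}$$
The second bound follows from the first applied to $y-e$. Hence, if $T(\delta)<\infty$, all solutions of (2) tend to zero. Splitting a gain of size $\delta+\varepsilon$ into two parts shows that $T(\delta+\varepsilon)<\infty$ whenever $\varepsilon T(\delta)<1$. The scalar formula is therefore always a lower bound:
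$$T(\delta)\ge\frac1{\delta_*-\delta},\qquad0\le\delta<\delta_*.\tag{4}$$

The next lemma converts loops with scalar $w$ and $y$ into UVC systems.

**Lemma 1.** *Given a scalar loop of order at most $n-1$, there are loops $(A_k,I_n,a_kI_n)$ with $a_k>0$ and the same $\gamma$, such that $T_k(\delta)\to T(\delta)$ whenever $T(\delta)<\infty$.*

*Proof.* Suppose that $\|\tilde g-g\|_1\le\eta$ and $y=\tilde gv+\tilde G\Delta y$. By (3), on finite intervals,
$$\|y\|_1\le T(\delta)+\eta(1+\delta T(\delta))(1+\delta\|y\|_1).$$
This bound and the symmetric one show that $T(\delta)$, where finite, is continuous in $g\in L^1$. So is $\gamma$.

Insert the filter $N/(s+N)$ at the input. For large $N$ this changes $g$ arbitrarily little in $L^1$, and it makes $CE=0$. Add decoupled stable states to reach order $n$, and choose a basis in which $C=e_1^T$ and $E=e_n$. For $D=\mathrm{diag}(\ell,1,\dots,1,1/\ell)$, the kernel $\ell^{-2}e^{tDAD^{-1}}$ tends in $L^1$ to $(Ce^{tA}E)e_1e_n^T$ as $\ell\to\infty$. This limit has the same $T$ and $\gamma$ as the filtered scalar loop. A final factor tending to one restores the original $\gamma$. ∎

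**Energy coordinates:** Restricting (2) to its controllable subspace does not change $g$ and preserves convergence of all solutions. We can then make the controllability Gramian the identity, so that $A+A^*=-EE^*$. A complex unitary change of basis makes $A$ lower triangular, with its eigenvalues $a_j$ in any chosen order. Call $\lambda_j=-\mathrm{Re}\,a_j$ the *rates*, and let $b_j^*$ be the rows of $E$. The system becomes the classical all-pass cascade [10]
$$\dot x_j=a_jx_j+b_j^*w_{j-1},\qquad w_j=w_{j-1}-b_jx_j,\qquad w_0=w,\qquad\|b_j\|^2=2\lambda_j,$$
in which $\frac{d}{dt}|x_j|^2=\|w_{j-1}\|^2-\|w_j\|^2$. For $w\in L^2$ define
$$Z(t)=\|x(t)\|^2+\int_t^\infty\|w\|^2.$$
Then $\int_t^\infty\|w_j\|^2\le Z(t)$, with equality for $j=n$. In particular $Z$ is nonincreasing. Moreover,
$$\int_t^\infty|x_j|^2\le\frac{2Z(t)}{\lambda_j},\qquad\int_t^\infty\|y\|^2\le\gamma^2Z(t).\tag{5}$$
The first bound follows from $2\lambda_j|x_j|^2=\|w_j-w_{j-1}\|^2$. The second holds because $x(t)$ can be reached from rest at time $-\infty$ with input energy $\|x(t)\|^2$.

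## III. Reaching Time Within the LMI Margin

We first show that an energy bound implies a reaching time bound, however widely the rates are spread.

**Lemma 2.** *If every solution of (2) satisfies $Z(t)\le R\|x(t)\|^2$ for all $t$, then $1+\delta T(\delta)\le(1+15\delta\gamma R)^n$.*

*Proof.* Order the rates increasingly. Take a solution with $x(0)=Ev$, $\|v\|\le1$, and put $M(t)=1+\delta\int_0^t\|y\|$. The first $k$ coordinates form a subsystem driven by $w$. Its free motion is contractive and its input matrix has squared norm at most $2\sum_{j\le k}\lambda_j$. Hence
$$\sum_{j\le k}|x_j(t)|^2\le2M(t)^2\sum_{j\le k}\lambda_j.\tag{6}$$

Sort the rates into the bins $[4^l,4^{l+1})$, and let $l_1>\dots>l_r$ index the nonempty bins. Define
$$\Lambda_k=\sum_{\lambda_j<4^{l_k+1}}\lambda_j,\qquad\Theta_k=\sum_{\lambda_j\ge4^{l_k}}\lambda_j^{-1},\qquad\Lambda_{r+1}=0.$$
Let $t_k$ be the first time, possibly infinite, at which $Z\le4R\Lambda_kM^2$. Then $0=t_1\le\dots\le t_{r+1}$, and $y=0$ after $t_{r+1}$.

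On $[t_k,t_{k+1})$, by (6), the coordinates in bins below $l_k$ contribute at most $Z/(2R)$ to $\|x\|^2$. The other coordinates therefore contribute at least $Z/(2R)$. With $\tau=4R\Theta_k$, the first bound in (5) gives
$$\int_t^{t_{k+1}}Z\le\tau Z(t),\qquad t_k\le t<t_{k+1}.$$
Write $u=t-t_k$ and take all integrals over $[t_k,t_{k+1})$. We obtain $\int Z\le\tau Z(t_k)$ and $\int uZ\le\tau^2Z(t_k)$. Fubini's theorem and the second bound in (5) yield
$$\int(\tau+u)^2\|y\|^2\le\gamma^2\Big(\tau^2Z(t_k)+2\int(\tau+u)Z\Big)\le5\gamma^2\tau^2Z(t_k).$$
By Cauchy–Schwarz, $(\int\|y\|)^2\le5\gamma^2\tau Z(t_k)\le80\gamma^2R^2\Lambda_k\Theta_kM(t_k)^2$. Thus
$$M(t_{k+1})\le\big(1+9\delta\gamma R\sqrt{\Lambda_k\Theta_k}\big)M(t_k).\tag{7}$$

With $\mu_k=2\cdot4^{l_k}$ we have $2\sqrt{\Lambda_k\Theta_k}\le\Lambda_k/\mu_k+\mu_k\Theta_k$. Sum the right-hand side over $k$. A rate $\lambda$ in bin $l_k$ contributes at most $\frac43(\lambda/\mu_k+\mu_k/\lambda)\le\frac{10}3$ to the total, so $\sum_k\sqrt{\Lambda_k\Theta_k}\le5n/3$. Multiplying the at most $n$ inequalities (7) and applying the arithmetic–geometric mean inequality finishes the proof. ∎

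**Theorem 1.** *Let $0<\kappa<1$ and $\delta=\kappa\delta_Q$. Every loop of order $n$, and in particular (1), satisfies*
$$1+\delta T(\delta)\le\Big(\frac{1+14\kappa}{1-\kappa}\Big)^n.\tag{8}$$
*Put $L_n=(1+\kappa)^{n-1}/(1-\kappa)^n$. The supremum of the left-hand side is at least $L_n$ over scalar loops of order $n$, and at least $L_{n-1}$ over UVC systems of dimension $n\ge2$.*

*Proof.* The small-gain theorem gives $w\in L^2$, and (5) gives $Z\le\|x\|^2+\kappa^2Z$. Lemma 2 with $R=1/(1-\kappa^2)\le1/(1-\kappa)$ proves (8).

For the lower bound we use widely separated all-pass factors, as in [3], and switch the gain once for each factor. We construct scalar loops with $\gamma=1$ and $G(0)=\pm1$, together with gains of size $\kappa$, such that the solution from $x(0)=E$ has $m=1+\int_0^\infty w$ arbitrarily close to $L_n$. This suffices because $m\le1+\kappa\|y\|_1$.

For $n=1$ take $G=1/(s+1)$ and $\Delta\equiv\kappa$. Now suppose an example of order $n$ is given, with $G(0)=d$. Switching its gain off at a late time changes $m$ arbitrarily little, so assume that the gain has compact support. Put
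$$\tilde G(s)=G(s)\frac{s-\varepsilon}{s+\varepsilon}.$$
Use the old gain on an interval $[0,L]$ containing its support, and the constant gain $-d\kappa$ afterwards. The new signals $\tilde w,\tilde y$ decay exponentially by the small-gain theorem. Since $\int_0^\infty\tilde y=\tilde G(0)\tilde m=-d\tilde m$, we get
$$(1-\kappa)\tilde m=1+\int_0^L\tilde w+d\kappa\int_0^L\tilde y.$$
As $\varepsilon\to0$, $\tilde g\to g$ uniformly, so the signals on $[0,L]$ tend to the old ones. As $L\to\infty$, $\int_0^Ly\to dm$. Hence $\tilde m$ approaches $m(1+\kappa)/(1-\kappa)$, which completes the induction. Lemma 1 gives the statement for UVC. ∎

**Robust reaching time:** Suppose that the design LMIs of [1] hold at the vertices of a polytope $\mathbb B$ for a disturbance level $\bar\delta$. Then $\delta_Q>\bar\delta$ for every constant $B\in\mathbb B$. Consequently, for $0<\delta<\bar\delta$,
$$T_r\le\frac{\|\sigma_0\|}{\delta}\left[\Big(\frac{\bar\delta+14\delta}{\bar\delta-\delta}\Big)^n-1\right].$$
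Only the feasibility of the LMIs enters this bound.

## IV. Reaching Time Without Disturbance

To pass from $\delta_Q$ to $\delta_*$ we need an auxiliary bound on $\gamma$. Megretski proposed a cyclic matrix inequality that would make such a bound independent of $n$, and he and Rump showed that this inequality fails [11], [12]. The use of a prescribed sign pattern below is adapted from Rump's matrix theory [13].

**Lemma 3.** *Every loop of order $n$ satisfies $\gamma\delta_*\le120n$.*

*Proof.* By scaling, it suffices to prove $\gamma\le120n$ when all solutions tend to zero for $\delta=1$. This property passes to the scalar loops $u^TGv$ with real unit vectors $u,v$, and $\|G(i\omega)\|\le2\max_{u,v}|u^TG(i\omega)v|$. So let $G$ be scalar. We show that $|G(i\omega)|<60n$.

Constant gains show that $G$ omits the real rays $(-\infty,-1]$ and $[1,\infty)$ on $\mathrm{Re}\,s\ge0$. This settles $\omega=0$. Otherwise rescale time so that $\omega=1$.

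For $w\in C[0,\pi]$, let $\mathcal Gw$ be the output of the unique solution with $x(\pi)=-x(0)$. The operator $\mathcal G$ is compact. The solutions of $w=\nu(1+|\mathcal Gw|)$ with $0\le\nu\le1$ are bounded. Otherwise a normalized limit would give $w=\nu|\mathcal Gw|\ne0$, whose antiperiodic extension is a solution of (2) that does not decay. Schaefer's theorem says that a continuous compact map with this boundedness property has a fixed point. Hence there is $w=1+|y|$ with $y=\mathcal Gw$.

For odd $k\ge1$ put $\hat w_k=\int_0^\pi we^{-ikt}dt$, and define $\hat y_k$ likewise. Integration by parts gives $\hat y_k=G(ik)\hat w_k$. On $[0,\pi]$ we have $|e^{-ikt}-e^{-it}|\le(k-1)\sin t$, and $0<\int_0^\pi w\sin t\,dt\le|\hat w_1|$. Since $|y|\le w$, both $|\hat w_k-\hat w_1|$ and $|\hat y_k-\hat y_1|$ are at most $(k-1)|\hat w_1|$. Therefore
$$1+|G(i)|\le k\big(1+|G(ik)|\big).$$

Suppose that $|G(i)|\ge60n$. Then $|G(ik)|>19$ for $k=1,3,\dots,2n+1$. The equation $|G(i\omega)|=19$ has at most $n$ positive roots. Hence $|G(i\omega)|\ge19$ throughout at least half of the $n$ intervals between these points. By symmetry this holds on a subset of $[-3n,3n]$ of measure at least $2n$.

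Because the rays are omitted, $H=\sqrt{1-G^2}$ is analytic with positive real part on $\mathrm{Re}\,s\ge0$. The harmonic function $h=\mathrm{Re}\,[H/(H+18)]$ lies in $[0,1]$, and $h\ge1/2$ wherever $|G|\ge19$. The Poisson kernel at $s=3n$ is at least $1/(6\pi n)$ on $[-3n,3n]$, so $h(3n)\ge1/(6\pi)$. But $0<H(3n)\le1$ gives $h(3n)\le1/19<1/(6\pi)$, a contradiction. ∎

Combining Lemma 3 with the inequality of [3], [4] loses a factor $n$ twice. The next theorem shows that both losses can occur in one system.

**Theorem 2.** *Every loop of order $n$ satisfies*
$$1\le\delta_*T(0)\le240n^2.$$
*For integers $p\ge1$ and $n\ge4p+1$, some UVC system of dimension $n$ has $\delta_*T(0)>p(p+1)/64$.*

*Proof.* The first inequality is (4). In energy coordinates, $\int\|e^{tA}E\|_F^2\le n$, and $\int\|Ce^{tA}\|_F^2\le n\gamma^2$ by (5). Thus $T(0)\le2\int\|g(2t)\|\,dt\le2n\gamma$, and Lemma 3 gives the second inequality. By Lemma 1, it remains to construct a scalar loop of order $4p$ with $T(1)<\infty$ and $\|g\|_1>p(p+1)/64$.

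*Construction.* Let $\mathcal X$ be the $2p$-dimensional space of real trigonometric polynomials in $\theta$ with harmonics $1,3,\dots,2p-1$. Write $\operatorname{av}$ for the mean over a period. Put $\alpha=\pi/(2p+2)$ and $r=\sin^2\alpha$. Let $P$ be the Fejér–Korovkin kernel $|\sum_{k=1}^p\sin(2k\alpha)e^{2ik\theta}|^2$, scaled to have mean one. It is even and satisfies $\operatorname{av}(P\cos2\theta)=\cos2\alpha$. Hence $q=P\cos\theta/\cos\alpha\in\mathcal X$ is even, $\operatorname{av}(q\cos\theta)=\cos\alpha$, and $\operatorname{av}|q|\le1$ by Cauchy–Schwarz.

On $\mathcal X$ use the norm
$$V(x)=\varepsilon\int_0^\infty e^{-\varepsilon\theta}|x(\theta)|\,d\theta.$$
The ratio $V(x)/\operatorname{av}|x|$ tends uniformly to one as $\varepsilon\to0$. Put $q_\pm(\theta)=q(\theta\mp\alpha)$ and $b_\pm=q_\pm/\max\{1,V(q_\pm)\}$. For a real stable all-pass function $U$, consider
$$\dot x=\partial_\theta x+\varepsilon\Big[-(1+r)x+\frac{y+w}2b_++\frac{y-w}2b_-+\frac r4(Uz)\cos\theta\Big],\tag{9}$$
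where $y=x|_{\theta=0}$ and $z=\operatorname{av}(x\cos\theta)$.

*Stability.* Along $\dot x=\partial_\theta x-\varepsilon x$ one has $\dot V=-\varepsilon|y|$. If $|w|\le|y|$, the terms in $b_\pm$ add at most $\varepsilon|y|$. So, almost everywhere along (9),
$$\dot V\le\varepsilon r\big(-V+|Uz|/4\big).$$
For small $\varepsilon$ we have $|z|\le2V$, so this feedback loop has $L^2$ gain at most $1/2$. The full state $X$, including that of $U$, therefore satisfies $\int_t^\infty\|X\|^2\le c\|X(t)\|^2$ uniformly in the gain. These tail integrals decay exponentially, which gives $T(1)<\infty$.

*Frequency response.* First let $U$ be a constant $u=\pm1$, and call the transfer function $G_u$. At $s=i$ only the harmonic $e^{i\theta}$ is resonant. As $\varepsilon\to0$, the response to a unit input therefore tends to $ae^{i\theta}$ for some $a$. Since $\operatorname{av}(q_\pm e^{-i\theta})=e^{\mp i\alpha}\cos\alpha$, the equation for that harmonic becomes
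$$-(1+r)a+a\cos^2\alpha-i\sin\alpha\cos\alpha+rua/16=0.$$
Thus $G_u(i)\to-i\cot\alpha/(2-u/16)$. Because $\cot\alpha\ge(p+1)/2$, we can fix $\varepsilon$ so that $|G_1(i)-G_{-1}(i)|>(p+1)/64$.

Now take
$$U(s)=\prod_{k=1}^p\frac{(s-\eta^{2k})^2+1}{(s+\eta^{2k})^2+1},\qquad s_k=i+\eta^{2k+1},\quad0\le k\le p.$$
The loop has order $4p$. As $\eta\to0$, $U(s_k)\to(-1)^k$, and so $G(s_k)\to G_{(-1)^k}(i)$. On the other hand, by telescoping,
$$\sum_{k=1}^p|G(s_k)-G(s_{k-1})|\le\int_0^\infty|g(t)|\sum_{k=1}^p\big(e^{-\eta^{2k+1}t}-e^{-\eta^{2k-1}t}\big)dt\le\|g\|_1.$$
Hence $\|g\|_1>p(p+1)/64$ for small $\eta$. ∎

## V. Reaching Time Up to the Exact Margin

For $\delta\ge\delta_Q$ the LMIs are infeasible and the small-gain theorem does not apply. We replace it by a uniform maximum principle: a response that the gain can increase appreciably cannot be nearly maximized by a gain that stays away from its bound.

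**Lemma 4.** *Given $0\le\kappa<\kappa'\le1$ and $M,\eta>0$, there is $\varepsilon>0$ with the following property. Let $G$ be a linear operator between real $L^2$ spaces of vector functions on an interval. Suppose that $G$, two functions $y_0,\beta_0$, and the operators $(I-\Delta G)^{-1}$ for all gains of size $\kappa'$ have norms at most $M$. Define*
$$F(\Delta)=\langle\beta_0,(I-\Delta G)^{-1}\Delta y_0\rangle.$$
*If a gain $\Delta$ of size $\kappa$ comes within $\varepsilon$ of the supremum of $F$ over gains of size $\kappa'$, then $F(\Delta)\le\eta$.*

*Proof.* Implied constants depend only on $M,\kappa,\kappa'$. Put $y_\Delta=(I-G\Delta)^{-1}y_0$ and $\beta_\Delta=((I-\Delta G)^{-1})^*\beta_0$. Both have norm $O(1)$, since $(I-G\Delta)^{-1}=I+G(I-\Delta G)^{-1}\Delta$. The resolvent identity gives
$$F(\Delta_1)-F(\Delta_2)=\langle\beta_{\Delta_2},(\Delta_1-\Delta_2)y_{\Delta_1}\rangle,\qquad\|y_{\Delta_1}-y_{\Delta_2}\|_2=O\big(\|(\Delta_1-\Delta_2)y_{\Delta_1}\|_2\big).\tag{10}$$

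Write $y=y_\Delta$ for the given gain. For $\varepsilon\le\theta<1$, let $\Gamma$ equal $\Delta$ where $\|y(t)\|>\theta\|y_0(t)\|$, and zero elsewhere. By (10),
$$F(\Gamma)=F(\Delta)+O(\theta),\qquad\|y_\Gamma-y\|_2=O(\theta).$$
Define $D=\beta_\Gamma y_\Gamma^T/(\|\beta_\Gamma\|\|y_\Gamma\|)$ pointwise, with $D=0$ where the denominator vanishes. Put $h=(\kappa'-\kappa)\theta^{1/2}$. The gain $\Gamma+hD$ has size $\kappa'$, so (10) gives
$$F(\Delta)+\varepsilon\ge F(\Gamma+hD)=F(\Gamma)+h\int\|\beta_\Gamma\|\|y_\Gamma\|+O(h^2).$$
It follows that $\int\|\beta_\Gamma\|\|y\|=O(\theta^{1/2})$.

Taking $\Delta_1=0$ in (10) gives $F(\Gamma)=\langle\beta_\Gamma,\Gamma y_0\rangle$. The times at which $\|y\|>\theta^{1/4}\|y_0\|$ contribute $O(\theta^{1/4})$ to this integral. The other times at which $\Gamma\ne0$ lie in
$$\Omega_\theta=\{t:\ \theta\|y_0(t)\|<\|y(t)\|\le\theta^{1/4}\|y_0(t)\|\}.$$
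By Cauchy–Schwarz, $F(\Delta)=O\big(\theta^{1/4}+\|y_0\mathbf 1_{\Omega_\theta}\|_2\big)$.

For an integer $J\ge2$ take $\theta_k=J^{-2\cdot4^k}$, $0\le k<J$. The sets $\Omega_{\theta_k}$ are disjoint, so on one of them $y_0$ has norm at most $MJ^{-1/2}$. With $\varepsilon=\theta_{J-1}$ we obtain $F(\Delta)=O(J^{-1/2})$. Choose $J$ large. ∎

We also use three facts about the joint spectral radius $\hat\rho$ of a compact set of real matrices [14], [15]:

(a) If every finite product has spectral radius at most one, then $\hat\rho\le1$.

(b) For a block triangular set, $\hat\rho$ is the largest of its values on the diagonal blocks.

(c) An irreducible set with $\hat\rho=1$ admits a norm in which all its members are contractions.

**Theorem 3.** *For every $n$ and $0\le\kappa<1$ there is a finite constant $c_n(\kappa)$ such that every loop of order at most $n$ satisfies*
$$\frac1{1-\kappa}\le\delta_*T(\kappa\delta_*)\le c_n(\kappa).$$
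*In particular, suppose that all solutions of (1) reach the origin whenever $\|f\|\le\bar\delta$, with $\bar\delta>0$. Then $T_r\le c_n(\kappa)\|\sigma_0\|/\bar\delta$ whenever $\|f\|\le\kappa\bar\delta$.*

*Proof.* The lower bound is (4). The last statement follows from the upper bound, because $\int\|x\|<\infty$ forces $x\to0$ and hence $\bar\delta\le\delta_*$.

Call a loop *normalized* if all its solutions tend to zero for $\delta=1$. Let $S(\kappa)\in[1,\infty]$ be the supremum of the $L^2$ norms of $(I-\Delta G)^{-1}$ over gains of size $\kappa$. We claim that, for each $\kappa<1$, $S(\kappa)$ is bounded over normalized loops of order at most $n$.

The claim implies the theorem. Steering from rest to $x(t)$ with nearly minimal energy, and then switching the gain on, shows that $Z(t)\le S(\kappa)^2\|x(t)\|^2$. Lemmas 2 and 3 then bound $T(\kappa)$ over normalized loops. Any loop is normalized after $C$ is multiplied by $(1+\kappa)\delta_*/2$, and the level $\kappa\delta_*$ then becomes $2\kappa/(1+\kappa)<1$.

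Suppose that the claim fails along a sequence of normalized controllable loops of one order. Below, $O(\cdot)$ and $o(\cdot)$ refer to the tail of this sequence. Lemma 3 gives $\gamma=O(1)$.

*Step 1: Time scales.* Pass to a subsequence on which all ratios of rates converge in $[0,\infty]$. The rates fall into groups $1,\dots,r$, with bounded ratios inside each group. Number the groups so that their smallest members $\mu_l$ satisfy $\mu_{l+1}/\mu_l\to0$. A real Schur form gives energy coordinates with one vector block for each group, fastest first:
$$\dot x_l=A_lx_l+E_lw_{l-1},\qquad w_l=w_{l-1}-E_l^Tx_l,\qquad w_0=w,\qquad y=\sum_lC_lx_l.$$
Here $A_l+A_l^T=-E_lE_l^T$. We have
$$\|E_l\|^2=O(\mu_l),\qquad\|C_l\|^2=O(\mu_l).\tag{11}$$
The first bound follows by taking traces. For the second, use descending induction on $l$, and consider free motions starting in block $l$. The faster blocks stay zero and $\|x\|$ does not increase. Thus (5) and the bounds on the slower $C_k$ give $\int_0^{1/\mu_l}\|C_le^{tA_l}\|_F^2\,dt=O(1)$. On this interval $\|e^{-tA_l}\|\le e^{t\|E_l\|^2/2}=O(1)$, which proves (11).

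Let $G_l$ be the truncated system with state $z=(x_1,\dots,x_l)$ and output $\sum_{k\le l}C_kx_k$, so that $G_0=0$ and $G_r=G$. By (5) and (11), its $L^2$ gain is $O(1)$, and its free output has $L^2$ norm $O(\|z(0)\|)$. Define $S_l$ from $G_l$ as $S$ was defined from $G$.

We prove by induction on $l$ that $S_l(\kappa)=O(1)$ for every $\kappa<1$. The case $l=0$ is trivial, and $l=r$ gives the desired contradiction. Assume the statement for $l-1$. If it fails for $l$, pass to a subsequence with $S_l(\kappa)\to\infty$, and fix $\kappa'\in(\kappa,1)$. Replacing $(A,E,C)$ by $(A/\mu_l,E/\sqrt{\mu_l},C/\sqrt{\mu_l})$ only rescales time, so assume that $\mu_l=1$.

*Step 2: Finite horizons.* The operator $G_l-G_{l-1}$ is a causal isometry followed by convolution with a kernel bounded by $O(1)$. Its norm on $L^2(e^{-2at}dt)$ is therefore $O(1/a)$. This weight does not increase the norm of a causal operator. For a large fixed $a$, a Neumann series thus bounds the weighted norm of $(I-\Delta G_l)^{-1}$ by $2S_{l-1}(\kappa')$, for all gains of size $\kappa'$.

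Also $\|z(t)\|^2\le\|z(0)\|^2+\int_0^t\|w\|^2$. So for each fixed $L$, the truncated system with $w=\Delta y+u$ satisfies
$$\|w\|_{L^2[0,L]}+\max_{[0,L]}\|z\|=O\big(\|z(0)\|+\|u\|_{L^2[0,L]}\big),\tag{12}$$
uniformly over gains of size $\kappa'$.

*Step 3: Limit transition matrices.* Let $\Phi_\Delta(t)$ be the transition matrix of the truncated loop. By (12), after passing to a subsequence, the closures of the sets $\{\Phi_\Delta(1)\}$ for gains of sizes $\kappa$ and $\kappa'$ converge in the Hausdorff metric to compact sets $\mathcal S\subset\mathcal S'$.

Consider now the full loop. Its slow state $\chi=(x_{l+1},\dots,x_r)$ enters the truncated loop through $u=\Delta\sum_{k>l}C_kx_k$, which has norm $o(1)\|\chi\|$ by (11). In turn,
$$\dot\chi=A_\chi\chi+E_\chi w_l,\qquad\|e^{tA_\chi}\|\le1,\qquad\|E_\chi\|=o(1),$$
and $\int_0^1\|w_l\|^2\le\|z(0)\|^2+\int_0^1\|w\|^2$. With (12), these bounds show that the full transition matrix over $[0,1]$ is
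$$\mathrm{diag}\big(\Phi_\Delta(1),e^{A_\chi}\big)+o(1).$$
A finite product of full transition matrices is the monodromy matrix of a periodic gain, so its spectral radius is below one. By continuity of eigenvalues, every finite product from $\mathcal S'$ has spectral radius at most one. Fact (a) gives $\hat\rho(\mathcal S')\le1$.

*Step 4: Strict contraction.* Suppose that $\hat\rho(\mathcal S)=1$. Put $\mathcal S'$ in block triangular form with irreducible diagonal blocks. By (b), both sets have $\hat\rho=1$ on some block. Apply (c) to $\mathcal S'$ on that block. For every integer $L\ge1$, some product of $L$ members of $\mathcal S$ has norm one there. Hence there are vectors $p,z_0$, bounded independently of $L$, such that
$$\max_{\Psi\in\mathcal S^L}p^T\Psi z_0=\max_{\Psi\in(\mathcal S')^L}p^T\Psi z_0=1.\tag{13}$$
All rates of the truncated system are at least one. The first bound in (5) and the monotonicity of free motions give $\|\Phi_0(L)\|^2\le2n/L$. Fix $L$ so large that $|p^T\Phi_0(L)z_0|\le1/2$.

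By variation of constants, $F(\Delta)=p^T(\Phi_\Delta(L)-\Phi_0(L))z_0$ has the form in Lemma 4, with the operator $G_l$ on $[0,L]$. Here $y_0$ is the free output from $z_0$, and $\beta_0$ represents the functional $w\mapsto p^Tz(L)$ for zero initial state, so $\|\beta_0\|_2\le\|p\|$. Steps 1 and 2 provide a bound $M$ that is uniform along the sequence. By (13), there are gains of size $\kappa$ that come within $o(1)$ of the supremum over gains of size $\kappa'$ and satisfy $F\ge1/2-o(1)$. This contradicts Lemma 4 with $\eta=1/4$.

Therefore $\hat\rho(\mathcal S)<1$. For some fixed $L$, and far enough along the sequence, $\|\Phi_\Delta(L)\|\le1/2$ for every gain of size $\kappa$. By (12),
$$\|z((k+1)L)\|\le\tfrac12\|z(kL)\|+O\big(\|u\|_{L^2[kL,(k+1)L]}\big).$$
For $z(0)=0$ this gives $\sum_k\|z(kL)\|^2=O(\|u\|_2^2)$, and then (12) gives $\|w\|_2=O(\|u\|_2)$. Thus $S_l(\kappa)=O(1)$, which completes the induction. ∎

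**Remark 1.** Since $\delta_*\ge\delta_Q$, Theorem 1 gives $c_n(\kappa)\ge(L_{n-1}-1)/\kappa$ for $n\ge2$ and $\kappa>0$, even among UVC systems. So the best constant has order $n^2$ without disturbance and is at least exponential for any fixed positive fraction of the margin. The compactness argument above gives no explicit upper bound.

**Remark 2.** Let $w=\Delta y+u$ and $x(0)=0$. Transposition and time reversal give $\|y\|_\infty\le\tilde T(\delta)\|u\|_\infty$, where $\tilde T$ belongs to the loop $(A^T,C^T,E^T)$. This loop has the same $\delta_Q$. It also has the same $\delta_*$, because by (3) a finite $T(\delta)$ implies uniform exponential stability, which transposition preserves. The upper bounds of Theorems 1–3 therefore hold for the peak-to-peak gain as well.

## VI. Illustrative Examples

### A. Visual servoing

Up to rounding, the UVC gains computed for the first example of [1] give $A=-kR_\phi$, where $R_\phi$ is a planar rotation and $|\phi|\le\pi/4$. Then
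$$\frac d{dt}\|\sigma\|=-k\cos\phi+\frac{\sigma^Tf}{\|\sigma\|}.$$
So $\delta_*=k\cos\phi$, and (4) is an equality. For $k\approx6.92$, $\delta=2$ and $\|\sigma_0\|=\sqrt2$, the worst reaching time is about $0.489$, while the estimate in [1] is $0.4893$. This example obeys the scalar formula exactly.

### B. A stiff third-order system

For $N\ge1$ let
$$A=\begin{bmatrix}-1&0&0\\0&-N&N^2\\0&0&-N\end{bmatrix}.$$
Since $\|e^{tA}\|\le e^{-t}+N^2te^{-Nt}$, we have $T(0)\le2$ and $\delta_Q\ge1/2$. For each $\delta<1/2$, Theorem 1 bounds $T(\delta)$ uniformly in $N$.

The estimate of [1] is $(\sigma_0^TP\sigma_0)^{1/2}$, where $P>0$ and $\rho>0$ must at least satisfy
$$A^TP+PA+\rho P+\rho^{-1}I<0.$$
The eigenvalue $-1$ forces $\rho<2$. Hence $e_3^TPe_3\ge\frac12\int_0^\infty N^4t^2e^{-2Nt}dt=N/8$. The quadratic estimate is thus unbounded on this family, and it cannot yield any of the three upper bounds.

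## VII. Conclusions

For UVC with a constant input matrix, the disturbance margin determines the worst reaching time from the unit ball, up to a factor that depends only on the dimension and on the fraction of the margin used by the disturbance. In the worst case this factor has order $n^2$ without disturbance and is at least exponential with it. Within the LMI margin there is an explicit bound whose exponent is exact for general loops and within one of exact for UVC.

Three questions remain open. The first is whether $c_n(\kappa)$ is at most exponential in $n$. The second is whether the constant $14$ in (8) can be replaced by $1$. The third is whether a similar bound holds for the componentwise sign law of [1], which no change of time makes linear.

## References

[1] J. C. Geromel, L. Hsu and E. V. L. Nunes, "Optimal and robust multivariable reaching time sliding mode control design," arXiv:2503.05083, 2025.

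[2] S. Gutman, "Uncertain dynamical systems: a Lyapunov min-max approach," *IEEE Trans. Automat. Control*, vol. 24, 1979.

[3] S. Boyd and J. Doyle, "Comparison of peak and RMS gains for discrete-time systems," *Systems Control Lett.*, vol. 9, 1987.

[4] K. Glover, R. F. Curtain and J. R. Partington, "Realisation and approximation of linear infinite-dimensional systems with error bounds," *SIAM J. Control Optim.*, vol. 26, 1988.

[5] C. A. Desoer and M. Vidyasagar, *Feedback Systems: Input-Output Properties*. Academic Press, 1975.

[6] J. Abedor, K. Nagpal and K. Poolla, "A linear matrix inequality approach to peak-to-peak gain minimization," *Int. J. Robust Nonlinear Control*, vol. 6, 1996.

[7] S. Venkatesh and M. Dahleh, "Does star norm capture $\ell_1$ norm?," *Proc. American Control Conference*, 1995.

[8] M. Zapf, J. A. Moreno and M. Horn, "Automatic discovery and exact certification of Lyapunov functions for homogeneous sliding-mode algorithms," arXiv:2612.02656, 2026.

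[9] D. Hinrichsen and A. J. Pritchard, *Mathematical Systems Theory I*. Springer, 2005.

[10] P. S. C. Heuberger, P. M. J. Van den Hof and B. Wahlberg, eds., *Modelling and Identification with Rational Orthogonal Basis Functions*. Springer, 2005.

[11] A. Megretski, "How conservative is the circle criterion?," in *Open Problems in Mathematical Systems and Control Theory*. Springer, 1999. Follow-up note with a negative answer, 2001.

[12] S. M. Rump, "Conservatism of the circle criterion: solution of a problem posed by A. Megretski," *IEEE Trans. Automat. Control*, vol. 46, 2001.

[13] S. M. Rump, "Theorems of Perron–Frobenius type for matrices without sign restrictions," *Linear Algebra Appl.*, vol. 266, 1997.

[14] M. A. Berger and Y. Wang, "Bounded semigroups of matrices," *Linear Algebra Appl.*, vol. 166, 1992.

[15] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.
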